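\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A.\arabic{lema}}
\theorembodyfont{\rmfamily}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\xb}{\overline{\boldsymbol{x}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bdeh}{\widehat{\boldsymbol{\delta}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\pf}{\noindent{\bf (Proof)} }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{Sample-Size Monotonicity of the Misclassification Errors for Euclidean Distance Discriminant Rule in Balanced Normal Samples}
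\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cut-off point for the Euclidean distance discriminant rule (EDDR) may be chosen to control the expected misclassification error, or to bound the conditional error with given confidence. We ask whether these guarantees survive when the cut-off is kept and the training sample is enlarged. We consider two normal populations of any dimension with common covariance matrix $\Sigma$, and $m\ge2$ observations from each. The expected error for the first population decreases in $m$, for all mean vectors and all non-positive cut-offs, if and only if $\tr\Sigma^2\ge3\lambda_{\max}^2(\Sigma)$. Below this threshold, the sample means can give a smaller expected error than the true means. The constant 3 cannot be lowered even for the usual cut-off zero. In contrast, the confidence guarantee needs no condition on $\Sigma$ or on the cut-off: an error bound of at most $0.3$ that holds with confidence at least $0.9$ holds with higher confidence at every larger $m$. The proofs use an exact normal mixture representation of the discriminant function and a dilation inequality for Gaussian measure.
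\end{abstract}

\section{Introduction}

We consider the problem of assigning a $p$-dimensional observation $\x$ to one of the populations $\Pi_1:\Nc_p(\bmu_1,\Sigma)$ and $\Pi_2:\Nc_p(\bmu_2,\Sigma)$, where $\bde=\bmu_1-\bmu_2\ne\boldsymbol0$ and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Independent training samples of the same size $m\ge2$ are drawn from the two populations, and their means are denoted by $\xb_1$ and $\xb_2$. No relation between $p$ and $m$ is assumed.

The {\it Euclidean distance discriminant rule} (EDDR) requires no matrix inversion and is therefore widely used when $p$ is large. Its population and sample discriminant functions are
\[
T_0(\x)=\|\x-\bmu_2\|^2-\|\x-\bmu_1\|^2,\qquad
T(\x)=\|\x-\xb_2\|^2-\|\x-\xb_1\|^2 .
\]
Given a non-random cut-off point $c$, the rule selects $\Pi_1$ when $T(\x)>c$. The conditional and expected errors for $\Pi_1$ are
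\[
ce_m(2|1)=\Pr(T(\x)\le c\mid \x\in\Pi_1,\xb_1,\xb_2),\qquad e_m(2|1)=\E[ce_m(2|1)],
\]
and $e_\infty(2|1)$ denotes the corresponding error of $T_0$. The law of $T(\x)$ under $\Pi_2$ is that of $-T(\x)$ under $\Pi_1$. Thus $c=0$ makes the two expected errors equal, and the cut-offs $c<0$ are those that protect $\Pi_1$.

Watanabe, Hyodo, Seo and Pavlenko (2014) studied a bias-corrected version of $T$, which coincides with $T$ for equal sample sizes. Following Anderson (1973) and McLachlan (1977), they determined the cut-off by one of the requirements
\[
\mathbf{M1}:\ e_m(2|1)=\alpha,\qquad\quad
\mathbf{M2}:\ \Pr(ce_m(2|1)<eu)=1-\beta,
\]
where the level $\alpha$, or the upper bound $eu$ and the confidence $1-\beta$, are prescribed. They obtained high-dimensional approximations to both cut-offs under conditions on the traces of powers of $\Sigma$. Later, Yamada, Himeno and Sakurai (2017) and Wang et al.\ (2021) derived asymptotic cut-offs for the linear discriminant rule, and Aoshima and Yata (2017) treated distance-based rules for strongly spiked covariance matrices.

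Both requirements refer to one particular sample size. We ask whether a cut-off that satisfies $\mathbf{M1}$ or $\mathbf{M2}$ at size $m$ remains on the safe side at every larger size. In particular, is $T_0$ always better than its estimate $T$?

The closest classical result known to us is due to Das Gupta (1974). It gives monotonicity in the distance between the populations, for rules standardized by the true or the sample covariance matrix. Such rules are affine invariant, so the spectrum of $\Sigma$ plays no role for them. Monotonicity in the sample size has been studied in the theory of learning curves; see the review by Viering and Loog (2021). Loog and Duin (2012) showed by examples that classifiers such as the nearest mean rule can perform best at a finite sample size, which they called dipping. In the positive direction, Sellke and Yin (2025) proved monotonicity of the Kullback--Leibler risk of the normal maximum likelihood estimator. We know of no criterion for the error of EDDR with a general $\Sigma$.

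Our answers for the two methods are different. For $\mathbf{M1}$ with $c\le0$, the answer is determined by the effective rank
\[
r(\Sigma)=\tr\Sigma^2/\lambda_1^2 .
\]
For each fixed $\Sigma$, Theorems 2.1 and 2.2 show that the following are equivalent:
\begin{itemize}
\item[(a)] $r(\Sigma)\ge3$;
\item[(b)] $e_m(2|1)$ is strictly decreasing in $m\ge2$ for all $\bde\neq\boldsymbol 0$ and $c\le0$;
\item[(c)] $e_m(2|1)\ge e_\infty(2|1)$ for all $m\ge2$, $\bde\neq\boldsymbol 0$ and $c\le0$.
\end{itemize}
For $\mathbf{M2}$, Theorem 3.1 shows that the guarantee passes to all larger samples for every $\Sigma$, $\bde$ and $c$, provided that $eu<1/2$ and $\beta$ is below an explicit number depending only on $eu$. This covers $eu\le0.3$ and $\beta\le0.1$, and hence all pairs $(eu,\beta)$ used by Watanabe et al.\ (2014).

Section 2 derives an exact expression for the expected error and proves the criterion for $\mathbf{M1}$. Section 3 treats the conditional error and $\mathbf{M2}$. Section 4 gives numerical illustrations, and Section 5 concludes. Auxiliary lemmas are collected in the Appendix.

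\section{Monotonicity of the expected misclassification error}

We first write $T(\x)-c$ as a mixture of normal variables whose means are non-negative when $c\le0$. We then differentiate the expected error with respect to the reciprocal sample size and determine the sign of the derivative.

Let $\x\in\Pi_1$. Write $\Sigma=\Gamma\Lambda\Gamma'$ with $\Gamma$ orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, and put
\[
(\theta_1,\dots,\theta_p)'=\Lambda^{-1/2}\Gamma'\bde,\qquad
\Delta_k=\bde'\Sigma^k\bde=\sum_i\theta_i^2\lambda_i^{k+1}.
\]
With $s=2/m$, we also use
\[
\sigma=\sqrt s,\quad \tau=\sqrt{4+s},\quad \rho=\sigma\tau,\quad
\omega=\sigma^2+\tau^2,\quad g_i=(\tau-\sigma)\theta_i,
\]
so that $g_i^2=(\omega-2\rho)\theta_i^2$. The standard normal distribution function and density are $\Phi$ and $\phi$.

We have $T(\x)=(\xb_1-\xb_2)'(2\x-\xb_1-\xb_2)$. The two factors are independent, with laws $\Nc_p(\bde,\sigma^2\Sigma)$ and $\Nc_p(\bde,\tau^2\Sigma)$. Hence $T(\x)$ is distributed as
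\begin{equation}\label{prod}
Q_s=\sum_{i=1}^p\lambda_i(\theta_i+\sigma\xi_i)(\theta_i+\tau\zeta_i),
\end{equation}
where the $\xi_i,\zeta_i$ are independent $\Nc(0,1)$ variables. Define $e(s)=\Pr(Q_s\le c)$ for all real $s\ge0$. Then $e(2/m)=e_m(2|1)$ and $e(0)=e_\infty(2|1)$. Since $Q_s\to Q_0\sim\Nc(\Delta_0,4\Delta_1)$, the function $e$ is continuous at zero.

Let $s>0$, let $t$ be purely imaginary, and put $t_i=\lambda_it$ and $D_i=1-\rho^2t_i^2\ge1$. Integrating first over $\zeta_i$ and then over $\xi_i$ in (\ref{prod}) gives
\begin{equation}\label{cf}
\Psi_s(t):=\E[e^{t(Q_s-c)}]
=e^{-ct}\prod_{i=1}^pD_i^{-1/2}\exp\left\{\theta_i^2\,\frac{t_i+\omega t_i^2/2}{D_i}\right\}.
\end{equation}
Since $D_i=(1-\rho t_i)(1+\rho t_i)$, the $i$th factor equals
\begin{equation}\label{split}
\exp\left\{\frac{\theta_i^2t_i}{1-\rho t_i}\right\}\times
D_i^{-1/2}\exp\left\{\frac{g_i^2t_i^2}{2D_i}\right\}.
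\end{equation}
To interpret this product, take mutually independent variables $K_i\sim\mathrm{Poisson}(\theta_i^2/\rho)$, $Y_i\sim\Nc(g_i,\rho^2)$ and standard exponential variables $X_{ij}$. The first factor in (\ref{split}) is $\E[\exp(\rho t_i\sum_{j\le K_i}X_{ij})]$, and the second is $\E[\exp(t_i^2Y_i^2/2)]$. Therefore $\Psi_s(t)=\E[\exp(tA+t^2V/2)]$, where
\[
A=-c+\rho\sum_{i=1}^p\lambda_i\sum_{j=1}^{K_i}X_{ij},\qquad
V=\sum_{i=1}^p\lambda_i^2Y_i^2 .
\]
We have proved the following lemma.

\begin{lem}
Under $\Pi_1$, $T(\x)-c$ has the law of $A+\sqrt V Z$, where $A$, $V$ and $Z\sim\Nc(0,1)$ are independent. In particular,
\[
e(s)=\E[\Phi(-A/\sqrt V)].
\]
If $c\le0$, then $A\ge0$ and $\Pr(A>0)>0$.
\end{lem}

To express the derivative of $e$, let $h_k(a,v)=\partial^k\Phi(-a/\sqrt v)/\partial a^k$. With $\eta=a/\sqrt v$,
\begin{equation}\label{hk}
h_2=\frac{\eta\phi(\eta)}{v},\qquad
h_3=\frac{(1-\eta^2)\phi(\eta)}{v^{3/2}},\qquad
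h_4=\frac{(\eta^3-3\eta)\phi(\eta)}{v^2}=2\frac{\partial h_2}{\partial v}.
\end{equation}
Each $v^{k/2}h_k$ is bounded. For $j=1,2$, put
\[
V_{i,j}=V+\rho^2\lambda_i^2\chi^2_{2j}.
\]
Here and below, added chi-square variables are independent of everything else. The variable $V_{i,j}$ is at least $\lambda_p^2$ times the squared norm of a normal vector in dimension $p+2j$, with covariance matrix $\rho^2I$ and mean $(g_1,\dots,g_p,0,\dots,0)'$. Since $\tau-\sigma>1$ for $s\le2$, Lemma A.1 (see Appendix) gives
\begin{equation}\label{ui}
\sup_{0<s\le2}\E[V_{i,1}^{-5/4}]<\infty,\qquad
\sup_{0<s\le2}\E[V_{i,2}^{-9/4}]<\infty .
\end{equation}

\begin{lem}
For every $\Sigma$, $\bde$ and $c$, and for $0<s<2$,
\begin{align}
2e'(s)={}&\omega\sum_i\lambda_i^2\,\E[h_2(A,V_{i,1})]\nonumber\\
&+\sum_i\theta_i^2\lambda_i^2\,
\E\bigl[\{2h_2+2\omega\lambda_ih_3+(\omega^2-2\rho^2)\lambda_i^2h_4\}(A,V_{i,2})\bigr].\label{der}
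\end{align}
\end{lem}
\pf
The derivative of the logarithm of the $i$th factor in (\ref{cf}) with respect to $\sigma^2$, at fixed $\tau^2$, is
\[
\frac{t_i^2}{2}\left\{\frac{\tau^2}{D_i}+\frac{\theta_i^2(1+\tau^2t_i)^2}{D_i^2}\right\}.
\]
The derivative with respect to $\tau^2$ is obtained by exchanging $\sigma$ and $\tau$. Adding the two, we get
\begin{equation}\label{dcf}
2\frac{\partial\Psi_s(t)}{\partial s}=\Psi_s(t)\sum_it_i^2
\left\{\frac{\omega}{D_i}+\theta_i^2\,\frac{2+2\omega t_i+(\omega^2-2\rho^2)t_i^2}{D_i^2}\right\}.
\end{equation}
Let $t=\sqrt{-1}\,u$. The inversion formula for the continuous law of $Q_s-c$ reads
\[
e(s)=\frac12-\frac1{2\pi}\int_{-\infty}^{\infty}\mathrm{Re}\{\Psi_s(t)/t\}\,du .
\]
As $|\Psi_s(t)|\le D_1^{-1/2}$, (\ref{dcf}) shows that $|t^{-1}\partial\Psi_s(t)/\partial s|\le C\min(|u|,u^{-2})$, locally uniformly in $s>0$. We may thus differentiate under the integral sign. Finally, we use
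\[
\frac{\Psi_s(t)}{D_i^{j}}=\E[e^{tA+t^2V_{i,j}/2}],\qquad
-\frac1{2\pi}\int_{-\infty}^\infty t^{k-1}e^{ta+t^2v/2}\,du=h_k(a,v).
\]
The integral of the absolute value of the last integrand is a constant times $v^{-k/2}$. Hence Fubini's theorem applies by (\ref{ui}), and (\ref{der}) follows.
\qed

For $c\le0$, the first sum in (\ref{der}) is positive, whereas $h_3$ and $h_4$ take both signs. Put $h_*(a,v)=h_2(a,v)/v$. For $a\geq0$ we have $h_*\ge0$ and $h_4\ge-3h_*$, the latter strictly if $a>0$. The next lemma is the source of the constant 3.

\begin{lem}
If $r(\Sigma)\ge3$ and $c\le0$, then
\[
\sum_i\lambda_i^2\,\E[h_2(A,V_{i,1})]>3\sum_ig_i^2\lambda_i^4\,\E[h_*(A,V_{i,2})].
\]
\end{lem}
\pf
Since $p\ge r(\Sigma)\ge3$, all expectations below are finite by Lemma A.1. By Lemma A.2 (i) and (\ref{hk}),
\begin{align*}
\E[h_2(A,V_{i,1})]&=\E[h_2(A,V)]+\rho^2\lambda_i^2\,\E[h_4(A,V_{i,1})]\\
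&>\E[h_2(A,V)]-3\rho^2\lambda_i^2\,\E[h_*(A,V_{i,1})].
\end{align*}
By Lemma A.2 (ii), applied to each $Y_i$ with the other variables fixed,
\begin{align*}
\sum_i\lambda_i^4\bigl\{\rho^2\E[h_*(A,V_{i,1})]+g_i^2\E[h_*(A,V_{i,2})]\bigr\}
&=\E\Bigl[h_*(A,V)\sum_i\lambda_i^4Y_i^2\Bigr]\\
&\le\lambda_1^2\,\E[h_2(A,V)].
\end{align*}
Multiply the first relation by $\lambda_i^2$, sum over $i$, and use the second. The left side of the assertion then exceeds its right side by more than $(\tr\Sigma^2-3\lambda_1^2)\E[h_2(A,V)]\ge0$.
\qed

We can now prove the first main result.

\begin{thm}
If $r(\Sigma)\ge3$, then for every $\bde\neq\boldsymbol 0$ and every $c\le0$,
\[
e_2(2|1)>e_3(2|1)>e_4(2|1)>\dots>e_\infty(2|1).
\]
\end{thm}
\pf
It suffices to show that $e'(s)>0$ for $0<s\le1$. Lemmas 2.2 and 2.3, together with $g_i^2=(\omega-2\rho)\theta_i^2$, give $2e'(s)>\sum_i\theta_i^2\lambda_i^2J_i$, where
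\[
J_i=\E\bigl[\{2h_2+2\omega\lambda_ih_3+(\omega^2-2\rho^2)\lambda_i^2h_4
+3\omega(\omega-2\rho)\lambda_i^2h_*\}(A,V_{i,2})\bigr].
\]
Fix $i$ and introduce the scaled quantities
\[
a=\frac{A}{\rho\lambda_i},\qquad W=\frac{V_{i,2}}{\rho^2\lambda_i^2},\qquad w=\frac\omega\rho .
\]
Note that $w^2=4+16/\{s(4+s)\}\ge36/5$. Substituting (\ref{hk}), we find
\begin{equation}\label{Ji}
\rho^2\lambda_i^2J_i=\E\left[\frac{\phi(a/\sqrt W)}{W^{3/2}}
\left\{2a+2w-\frac{2wa^2+6(w-1)a}{W}+\frac{(w^2-2)a^3}{W^2}\right\}\right].
\end{equation}
By the Poisson mixture representation of the noncentral chi-square law, $Y_i^2/\rho^2$ is distributed as a central $\chi_1^2$ variable plus an independent non-negative variable. Thus we may write $W=v+\chi_5^2$, where $v\ge0$ and $(a,v)$ is independent of $\chi_5^2$. Given $(a,v)$, the expectation in (\ref{Ji}) is non-negative by Lemma A.4. Hence $J_i\ge0$ for all $i$.
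\qed

Thus, when $r(\Sigma)\ge3$, a non-positive cut-off that satisfies $\mathbf{M1}$ at some sample size is conservative at all larger sizes. For the converse we evaluate (\ref{der}) as $s\to0$. This gives an expansion of the classical type (see Okamoto (1963)), together with control of its derivative.

\begin{lem}
For arbitrary fixed $\Sigma$, $\bde$ and $c$, let $\eta_0=(\Delta_0-c)/(2\sqrt{\Delta_1})$ and
\begin{equation}\label{B}
B=\left(\tr\Sigma^2+\frac{\Delta_1}{2}\right)\eta_0
+\frac{\Delta_2}{\sqrt{\Delta_1}}(1-\eta_0^2)+\frac{\Delta_3}{\Delta_1}(\eta_0^3-3\eta_0).
\end{equation}
Then $e'(s)\to\phi(\eta_0)B/(2\Delta_1)$ as $s\to0$. Consequently,
\begin{equation}\label{exp}
e_m(2|1)=\Phi(-\eta_0)+\frac{\phi(\eta_0)B}{\Delta_1}\,\frac1m+o(m^{-1}),
\end{equation}
and $e_m(2|1)$ is eventually strictly increasing if $B<0$, and eventually strictly decreasing if $B>0$.
\end{lem}
\pf
The variable $A$ has mean $\Delta_0-c$ and variance $2\rho\Delta_1$. As $s\to0$ we have $\rho\to0$, $\omega\to4$ and $g_i\to2\theta_i$, so that $(A,V_{i,j})\to(\Delta_0-c,4\Delta_1)$ in probability. The integrands in (\ref{der}) are uniformly integrable by (\ref{ui}). Therefore
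\[
2e'(s)\to\{(4\tr\Sigma^2+2\Delta_1)h_2+8\Delta_2h_3+16\Delta_3h_4\}(\Delta_0-c,4\Delta_1)
=\frac{\phi(\eta_0)B}{\Delta_1}.
\]
The other assertions follow from the mean value theorem and the continuity of $e$ at zero.
\qed

\begin{thm}
Let $r(\Sigma)<3$.
\begin{itemize}
\item[\rm(i)] For every $\alpha$ with $\Phi(-\sqrt{3-r(\Sigma)})<\alpha<1/2$, there are $\bde$, $c<0$ and $m_0$ such that
\begin{equation}\label{incr}
e_{m_0}(2|1)<e_{m_0+1}(2|1)<\dots<e_\infty(2|1)
\end{equation}
and $e_\infty(2|1)=\alpha$.
\item[\rm(ii)] For all sufficiently small $\kappa>0$, the $(p+1)$-dimensional model with covariance matrix $\mathrm{diag}(\Sigma,\kappa)$ has a mean difference for which {\rm(\ref{incr})} holds with $c=0$ and some $m_0$.
\end{itemize}
\end{thm}
\pf
Put $\eta_0=-\Phi^{-1}(\alpha)$, so that $\eta_0>0$ and $\eta_0^2<3-r(\Sigma)$. Let $\bde$ be an eigenvector of length $\varepsilon$ for $\lambda_1$, and let $c=\varepsilon^2-2\eta_0\varepsilon\sqrt{\lambda_1}$. Then $\Delta_k=\varepsilon^2\lambda_1^k$, the number $\eta_0$ agrees with that of Lemma 2.4, and $c<0$ for small $\varepsilon$. As $\varepsilon\to0$,
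\[
B\to\lambda_1^2\eta_0\{r(\Sigma)-3+\eta_0^2\}<0 ,
\]
which proves (i).

For (ii), fix $\bde$ and $c<0$ with $B<0$. In the enlarged model take the mean difference $(\bde',\sqrt{-c})'$ and the cut-off zero. The value of $\Delta_0-c$ is unchanged, while $\tr\Sigma^2$ and $\Delta_1,\Delta_2,\Delta_3$ tend to their former values as $\kappa\to0$. Hence $B<0$ for small $\kappa$.
\qed

Theorem 2.1 and Theorem 2.2 (i) establish the equivalence of (a)--(c) in Section 1. Since $r(\mathrm{diag}(\Sigma,\kappa))\to r(\Sigma)$, part (ii) shows that 3 is the best constant even for $c=0$. In that case $T$ improves on $T_0$ in both expected errors.

\begin{remark}
For $\Sigma=I_p$ the criterion is $p\ge3$, as in the Stein phenomenon, and the reason is similar. The Laplacian of $\y\mapsto\Phi(-a/\|\Lambda\y\|)$ is
\[
\frac{\eta\phi(\eta)}{\|\Lambda\y\|^2}\left\{\tr\Lambda^2+(\eta^2-3)\frac{\|\Lambda^2\y\|^2}{\|\Lambda\y\|^2}\right\},\qquad \eta=\frac{a}{\|\Lambda\y\|}.
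\]
It is non-negative for all $a>0$ and $\y\neq\boldsymbol0$ exactly when $r(\Sigma)\ge3$. Compare the superharmonicity argument of Stein (1981) and the trace condition of Bock (1975). This calculation alone does not prove Theorem 2.1, since both the law of $A$ and the $g_i$ vary with $m$. Lemma A.4 accounts for that variation.
\end{remark}

\begin{remark}
The assumptions (A1)--(A3) of Watanabe et al.\ (2014) give $\tr\Sigma^2\asymp p$ and $\tr\Sigma^4=o(p^2)$. Hence $r(\Sigma)\ge\tr\Sigma^2/(\tr\Sigma^4)^{1/2}\to\infty$, and the condition of Theorem 2.1 eventually holds in their framework.
\end{remark}

\begin{remark}
If $r(\Sigma)\ge3$ and $0<c\le\Delta_0$, the expected error is still eventually decreasing. Indeed, $\Delta_3\le\lambda_1^2\Delta_1$ and $\Delta_2^2\le\Delta_1\Delta_3$ imply
\[
B\ge\Delta_2/\sqrt{\Delta_1}+\eta_0\bigl(\Delta_1/2-\eta_0\sqrt{\Delta_3}+\eta_0^2\Delta_3/\Delta_1\bigr)>0 .
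\]
\end{remark}

\section{Monotonicity of the confidence level for the conditional misclassification error}

We turn to $\mathbf{M2}$. In this section $\Sigma$, $\bde$ and $c$ are arbitrary. Fix $0<eu<1/2$ and put
\[
z=\Phi^{-1}(1-eu)>0,\qquad \beta_m=\Pr(ce_m(2|1)\ge eu).
\]
Let $\bdeh=\xb_1-\xb_2$ and, as before, $\sigma=\sqrt{2/m}$. Given the training sample, $T(\x)$ is normal with mean $\bdeh'(2\bmu_1-\xb_1-\xb_2)$ and variance $4\bdeh'\Sigma\bdeh$. The vectors $\bdeh$ and $2\bmu_1-\xb_1-\xb_2$ are independent, each with law $\Nc_p(\bde,\sigma^2\Sigma)$. Consequently
\begin{equation}\label{ce}
ce_m(2|1)=\Phi\left(-\frac{f(\bdeh)+\sigma Z}{2}\right),\qquad
f(\y)=\frac{\y'\bde-c}{\sqrt{\y'\Sigma\y}},
\end{equation}
where $Z\sim\Nc(0,1)$ is independent of $\bdeh$. With $q_m(u)=\Pr(f(\bdeh)\le u)$, it follows that
\[
\beta_m=\int q_m(2z+\sigma y)\phi(y)\,dy>0 .
\]
Convexity of the upper level sets of $f$ is available at non-negative levels. We therefore single out the corresponding part of this integral:
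\[
F_m(y)=q_m(2z+\sigma y)\,1\{2z+\sigma y\ge0\},\qquad b_m=\int F_m(y)\phi(y)\,dy .
\]
Since $q_m$ is non-decreasing, $b_m\ge q_m(0)\Phi(2z/\sigma)$ and $\beta_m-b_m\le q_m(0)\Phi(-2z/\sigma)$. Hence
\begin{equation}\label{sand}
b_m\le\beta_m\le b_m/\Phi(z\sqrt{2m}).
\end{equation}

\begin{lem}
Let $m'>m$ and $t=\sqrt{m'/m}$. Then $4b_{m'}\le(4b_m)^t$.
\end{lem}
\pf
The function $\log\{2\Phi(y)\}$ is concave and vanishes at zero. Therefore
\begin{equation}\label{lc}
\Phi(ty)\le2^{t-1}\Phi(y)^t\quad\text{for all }y\in[-\infty,\infty].
\end{equation}
For $u\ge0$ the set $C_u=\{\y:\y'\bde-c>u\sqrt{\y'\Sigma\y}\}$ is convex, and
\[
1-q_m(u)=\gamma_p\bigl(\sigma^{-1}\Sigma^{-1/2}(C_u-\bde)\bigr),
\]
where $\gamma_p$ is the standard Gaussian measure. Replacing $m$ by $m'$ dilates the last set by $t$. By Lemma A.5 and (\ref{lc}),
\[
q_{m'}(u)\le\Phi\bigl(t\,\Phi^{-1}(q_m(u))\bigr)\le2^{t-1}q_m(u)^t,\qquad u\ge0 .
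\]
It follows that
\begin{equation}\label{F}
F_{m'}(y)\le2^{t-1}F_m(y/t)^t .
\end{equation}
The function $F_m$ is bounded, non-decreasing and right-continuous, and it vanishes at $-\infty$. Thus $F_m(y/t)=\int1\{y\ge tv\}\,dF_m(v)$. Minkowski's integral inequality and (\ref{lc}) give
\begin{align*}
\left\{\int F_m(y/t)^t\phi(y)\,dy\right\}^{1/t}
&\le\int\Phi(-tv)^{1/t}\,dF_m(v)\\
&\le2^{1-1/t}\int\Phi(-v)\,dF_m(v)=2^{1-1/t}b_m .
\end{align*}
Together with (\ref{F}), this yields $b_{m'}\le4^{t-1}b_m^t$.
\qed

The last step transfers a one-dimensional dilation inequality to a monotone set, in the spirit of Nayar and Tkocz (2014). We now obtain the main result for $\mathbf{M2}$.

\begin{thm}
Let $0<eu<1/2$ and $z=\Phi^{-1}(1-eu)$. For every $p$, $\Sigma$, $\bde$ and $c$, and all sample sizes $m'>m$, the following hold.
\begin{itemize}
\item[\rm(i)] $\displaystyle\beta_{m'}\le\frac{(4\beta_m)^{\sqrt{m'/m}}}{4\,\Phi(z\sqrt{2m'})}$.
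\item[\rm(ii)] If $\beta_m\le\beta^*(eu):=\frac14\exp\{-1/(4z^2)\}$, then $\beta_{m'}<\beta_m$.
\end{itemize}
\end{thm}
\pf
Assertion (i) follows from (\ref{sand}) and Lemma 3.1. For (ii), put $y=z\sqrt{2m'}$ and $t=\sqrt{m'/m}$. Since $m\le m'-1$, we have $t\ge(1-1/m')^{-1/2}\ge1+1/(2m')$. Hence, by (i),
\[
\frac{\beta_{m'}}{\beta_m}\le\frac{(4\beta_m)^{t-1}}{\Phi(y)}\le\frac{\exp\{-1/(4y^2)\}}{\Phi(y)} .
\]
It remains to show that the right side is less than one. On $(0,\infty)$ the function $\phi(y)/y+\log\Phi(y)$ has derivative $\phi(y)\{\Phi(-y)/\Phi(y)-y^{-2}\}$. This is negative, because $y^2\Phi(-y)\le1/2<\Phi(y)$ by Chebyshev's inequality. The function tends to zero at infinity and is therefore positive. Thus
\[
-\log\Phi(y)<\frac{\phi(y)}y\le\frac{\phi(1)}{y^2}<\frac1{4y^2},
\]
as required.
\qed

In words, a cut-off that satisfies $\mathbf{M2}$ with $\beta\le\beta^*(eu)$ at one sample size has a strictly increasing confidence level from then on. This is true also for the populations of Theorem 2.2, whose expected error eventually increases.

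\begin{remark}
Some restriction on $\beta_m$ is needed, and $\beta_m<1/2$ is not enough. Take $p=1$, $\Sigma=1$, $\delta=1$ and $c=-1$, and write $\widehat\delta=1+\sigma\xi$. When $\widehat\delta>0$ we have $f(\widehat\delta)=2-\sigma\xi+\sigma^2\xi^2/\widehat\delta$. Hence
\[
\Pr(f(\widehat\delta)+\sigma Z>2)\ge\E\bigl[\Phi(-\xi+\sigma\xi^2/\widehat\delta)\,1\{\widehat\delta>0\}\bigr].
\]
Relative to $\E[\Phi(-\xi)]=1/2$, the positive shift gains at least a constant times $\sigma$ on $\{|\xi|\le1\}$, and the indicator loses at most $\Phi(-1/\sigma)$. So the probability exceeds $1/2$ for some large $m$. For $z$ slightly larger than 1, (\ref{ce}) then gives $\beta_m<1/2$, whereas $\beta_{m'}\to1$ as $m'\to\infty$.
\end{remark}

\section{Numerical illustration}

We illustrate the results by evaluating the closed expressions above; no simulation is involved.

For $\mathbf{M1}$, let $\Sigma=\mathrm{diag}(100I_j,1)$, $\bde=(1,0,\dots,0,3)'$ and $c=0$. For every $j\ge1$,
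\[
\Delta_0=10,\quad\Delta_1=109,\quad\Delta_2=10009,\quad\Delta_3=1000009,
\]
and $e_\infty(2|1)=\Phi(-5/\sqrt{109})\approx0.316$. By (\ref{B}), $B/\eta_0\approx10000j-23820.8$. Table 1 gives the coefficient of $1/m$ in (\ref{exp}). For $j=1,2$ the expected error eventually rises towards that of $T_0$. For $j\ge3$ it decreases at every $m\ge2$, by Theorem 2.1.

\begin{table}[ht]
\centering
\caption{Coefficient of $1/m$ in the expected error}
\begin{tabular}{|c|r|r|r|r|}\hline
$j$&1&2&3&4\\\hline
$r(\Sigma)$&1.0001&2.0001&3.0001&4.0001\\\hline
$\phi(\eta_0)B/\Delta_1$&$-21.6$&$-6.0$&9.7&25.3\\\hline
\end{tabular}
\end{table}

For $\mathbf{M2}$, Table 2 gives $\beta^*(eu)$, rounded down. Since $\beta^*$ is decreasing, Theorem 3.1 (ii) applies whenever $eu\le0.3$ and $\beta\le0.1$. Part (i) also quantifies the gain. If a cut-off attains confidence $0.95$ for $eu=0.2$ at $m=32$, then at $m=128$ its failure probability is at most $0.01/\Phi(13.4)$, whatever $p$, $\Sigma$ and $\bde$ may be. The confidence is thus at least $0.99$, up to a negligible amount.

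\begin{table}[ht]
\centering
\caption{The bound $\beta^*(eu)$ of Theorem 3.1}
\begin{tabular}{|c|r|r|r|r|}\hline
$eu$&0.05&0.10&0.20&0.30\\\hline
$\beta^*(eu)$&0.227&0.214&0.175&0.100\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

For two normal populations with common covariance matrix and equal sample sizes $m\ge2$, the two ways of adjusting the error of EDDR respond differently to additional data. The $\mathbf{M1}$ guarantee passes to larger samples, for all mean differences and non-positive cut-offs, exactly when $\tr\Sigma^2\ge3\lambda_1^2$. The $\mathbf{M2}$ guarantee with $eu<1/2$ and $\beta\le\beta^*(eu)$ passes to larger samples for every covariance matrix and cut-off. Both statements are non-asymptotic and hold in every dimension.

The results concern non-random cut-offs. They apply conditionally to a cut-off computed from independent data, but they do not cover one re-estimated from the training sample itself. We have not treated unequal sample sizes, and for $\mathbf{M1}$ with a positive cut-off we have only the large-sample statement of Remark 2.3. The bound $\beta^*(eu)$ is not claimed to be optimal.

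\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

\begin{lema}[Negative moments of the norm of a normal vector]
Let $\y\sim\Nc_d(\bb,\rho^2I_d)$ with $\bb\ne\boldsymbol0$, and let $0<\nu<d$. Then $\E[\|\y\|^{-\nu}]\le C\|\bb\|^{-\nu}$, where $C$ depends only on $d$ and $\nu$.
\end{lema}
\pf
The region $\|\y\|>\|\bb\|/2$ contributes at most $2^\nu\|\bb\|^{-\nu}$. On its complement the density is at most $(2\pi\rho^2)^{-d/2}\exp\{-\|\bb\|^2/(8\rho^2)\}\le C_d\|\bb\|^{-d}$. The Lebesgue integral of $\|\y\|^{-\nu}$ over that ball is a constant times $\|\bb\|^{d-\nu}$.
\qed

\begin{lema}[Two standard chi-square identities]\mbox{}
\begin{itemize}
\item[\rm(i)] If $b>0$ and $H$ and $H'$ are bounded and continuous on $[v,\infty)$, then
\[
\E[H(v+b\chi_2^2)]=H(v)+2b\,\E[H'(v+b\chi_2^2)].
\]
\item[\rm(ii)] If $Y\sim\Nc(g,\rho^2)$ and $H\ge0$ is measurable, then
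\[
\E[Y^2H(Y^2)]=\rho^2\E[H(Y^2+\rho^2\chi_2^2)]+g^2\E[H(Y^2+\rho^2\chi_4^2)].
\]
\end{itemize}
\end{lema}
\pf
Assertion (i) is integration by parts. For (ii), the Laplace transform
\[
L(u)=\E[e^{-uY^2}]=(1+2\rho^2u)^{-1/2}\exp\{-g^2u/(1+2\rho^2u)\}
\]
satisfies $-L'(u)=L(u)\{\rho^2(1+2\rho^2u)^{-1}+g^2(1+2\rho^2u)^{-2}\}$. This is (ii) for $H(y)=e^{-uy}$, and finite measures on $[0,\infty)$ are determined by their Laplace transforms.
\qed

\begin{lema}[A lower bound for the variance of a reciprocal]
Let $W>0$ have a density $f$ such that $f(y)e^{y/2}$ is non-decreasing on $(0,\infty)$. Suppose that $M_k=\E[W^{-k}]$ is finite for $k=1,2$. Then
\[
M_2\ge M_1^2+\tfrac67M_1^4 .
\]
\end{lema}
\pf
There is a measure $\nu$ with $f(y)e^{y/2}=\nu([0,y])$ for almost all $y>0$. Hence $W$ is distributed as $U+\chi_2^2$, where $U$ has the law $2e^{-u/2}\nu(du)$. Since $M_2<\infty$, we have $U>0$ almost surely. The function $y^2+\frac67y^4$ is convex, so by Jensen's inequality it suffices to consider a constant $U=2x>0$.

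Let $X$ be standard exponential, and put
\[
G(x)=\E[(x+X)^{-1}],\qquad H(x)=\E[(x+X)^{-2}].
\]
Then $G'=-H$, and integration by parts gives $H=1/x-G$. As $M_1=G/2$ and $M_2=H/4$, we must show that
\[
R(x):=1/x-G-G^2-\epsilon G^4\ge0,\qquad \epsilon=3/14 .
\]
As $x\to\infty$, we have $xG\to1$ and $x^4(H-G^2)=\mathrm{Var}[xX/(x+X)]\to1$. Thus $x^4R(x)\to1-\epsilon$, and $R$ is positive for large $x$. At a zero of $R$ we have $1/x=G+G^2+\epsilon G^4$ and $H=G^2+\epsilon G^4$, so that
\begin{align*}
R'&=-(G+G^2+\epsilon G^4)^2+(1+2G+4\epsilon G^3)(G^2+\epsilon G^4)\\
&=-G^4\{1-\epsilon-4\epsilon G+2\epsilon G^2-4\epsilon^2G^3+\epsilon^2G^4\}\\
&=-\frac{G^4}{196}\{9G^2(G-2)^2+3(4G-7)^2+7\}<0 .
\end{align*}
If $R$ had a zero, its derivative at the largest zero would be non-negative. Hence $R>0$ on $(0,\infty)$.
\qed

\begin{lema}[Non-negativity of the remaining terms]
Let $a\ge0$, $v\ge0$, $w\ge6/\sqrt5$ and $W=v+\chi_5^2$. Then
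\begin{equation}\label{key}
\E\left[\frac{\phi(a/\sqrt W)}{W^{3/2}}
\left\{2a+2w-\frac{2wa^2+6(w-1)a}{W}+\frac{(w^2-2)a^3}{W^2}\right\}\right]\ge0 .
\end{equation}
\end{lema}
\pf
The case $a=0$ is clear, so let $a>0$. Weighting the law of $W$ by $\phi(a/\sqrt W)W^{-3/2}$ and normalizing produces a density proportional to
\[
1\{y>v\}\,(1-v/y)^{3/2}\,e^{-a^2/(2y)}\,e^{-y/2}.
\]
This density satisfies the assumptions of Lemma A.3. Let $M_1,M_2$ be its first two negative moments, and put $M=aM_1$. The left side of (\ref{key}) is a positive multiple of
\[
I=2a+2w-2waM-6(w-1)M+(w^2-2)a^3M_2 .
\]
By Lemma A.3 and the identity $2-2wM+(w^2-2)M^2=\frac12(2-wM)^2+\frac12(w^2-4)M^2$,
\[
I\ge\frac{w^2-4}{2}\,aM^2+\frac{6(w^2-2)}{7}\,\frac{M^4}{a}+2w-6(w-1)M .
\]
Let $L=\{\frac{12}{7}(w^2-2)(w^2-4)\}^{1/2}$. Two applications of the arithmetic--geometric mean inequality give
\[
I\ge LM^3+w+w-6(w-1)M\ge3M\{(Lw^2)^{1/3}-2(w-1)\}.
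\]
It is therefore enough to check that
\begin{equation}\label{poly}
3w^4(w^2-2)(w^2-4)\ge112(w-1)^6 .
\end{equation}
At $w^2=36/5$ the left side exceeds $2587$. There $(w-1)^2=41/5-12/\sqrt5<2.84$, so the right side is less than $2566$. For $w>2$, the logarithmic derivative of the ratio of the left side to the right side is
\[
\frac4w+\frac{2w}{w^2-2}+\frac{2w}{w^2-4}-\frac6{w-1}
\ge\frac6w+\frac{2w}{w^2-4}-\frac6{w-1}
=\frac{2(w^3-4w^2+12)}{w(w-1)(w^2-4)} .
\]
The minimum of $w^3-4w^2+12$ over $w>0$ is $68/27>0$. Hence the ratio is increasing, and (\ref{poly}) holds for all $w\ge6/\sqrt5$.
\qed

\begin{lema}[Dilation of convex sets]
For every convex Borel set $C\subset\mathbb R^p$ and every $t\ge1$,
\[
\Phi^{-1}(\gamma_p(tC))\ge t\,\Phi^{-1}(\gamma_p(C)).
\]
\end{lema}
\pf
This inequality goes back to Sudakov and Tsirelson. Borell (2008) proved that
\[
\Phi^{-1}(\gamma_p(\alpha_1C_1+\alpha_2C_2))\ge\alpha_1\Phi^{-1}(\gamma_p(C_1))+\alpha_2\Phi^{-1}(\gamma_p(C_2))
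\]
for all convex $C_1,C_2$ and all $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2\ge1$; see also Theorem 1 of Barthe and Huet (2009). Take $C_1=C_2=C$ and $\alpha_1=\alpha_2=t/2$. The set $C$ need not contain the origin.
\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Anderson, T. W. (1973). An asymptotic expansion of the distribution of the Studentized classification statistic $W$. {\it Ann. Statist.} {\bf 1}, 964--972.
\item Aoshima, M. and Yata, K. (2017). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. arXiv:1710.10768.
\item Barthe, F. and Huet, N. (2009). On Gaussian Brunn--Minkowski inequalities. {\it Studia Math.} {\bf 191}, 283--304. arXiv:0804.0886.
\item Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. {\it Ann. Statist.} {\bf 3}, 209--218.
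\item Borell, C. (2008). Inequalities of the Brunn--Minkowski type for Gaussian measures. {\it Probab. Theory Related Fields} {\bf 140}, 195--205.
\item Das Gupta, S. (1974). Probability inequalities and errors in classification. {\it Ann. Statist.} {\bf 2}, 751--762.
\item Loog, M. and Duin, R. P. W. (2012). The dipping phenomenon. In {\it Structural, Syntactic, and Statistical Pattern Recognition}, Springer, 310--317.
\item McLachlan, G. J. (1977). Constrained sample discrimination with the Studentized classification statistic $W$. {\it Comm. Statist. Theory Methods} {\bf 6}, 575--583.
\item Nayar, P. and Tkocz, T. (2014). S-inequality for certain product measures. {\it Math. Nachr.} {\bf 287}, 398--404.
\item Okamoto, M. (1963). An asymptotic expansion for the distribution of the linear discriminant function. {\it Ann. Math. Statist.} {\bf 34}, 1286--1301.
\item Sellke, M. and Yin, S. (2025). On learning-curve monotonicity for maximum likelihood estimators. arXiv:2512.10220.
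\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.} {\bf 9}, 1135--1151.
\item Viering, T. and Loog, M. (2021). The shape of learning curves: a review. arXiv:2103.10948.
\item Wang, J., Xia, L., Bao, Z. and Tong, X. (2021). Non-splitting Neyman--Pearson classifiers. arXiv:2112.00329.
\item Watanabe, H., Hyodo, M., Seo, T. and Pavlenko, T. (2014). Asymptotic properties of the misclassification errors for Euclidean distance discriminant rule in high-dimensional data. arXiv:1403.0329.
\item Yamada, T., Himeno, T. and Sakurai, T. (2017). Asymptotic cut-off point in linear discriminant rule to adjust the misclassification probability for large dimensions. {\it Hiroshima Math. J.} {\bf 47}.
\end{list}

\end{document}
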